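# Non-backtracking Access Times beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-backtracking graph neural networks are motivated in part by the belief that a walk reaches its target sooner when it may not reverse a step. Park et al. (2024) proved this for trees. We determine how badly it can fail on graphs with cycles. On graphs with $n$ nodes and minimum degree at least $\delta\ge3$, the largest factor by which non-backtracking increases an access time is $n^{\gamma+o(1)}$, where
$$\gamma=\frac52-\frac{5(\delta-1)-2\sqrt6}{2\sqrt{\delta(\delta-2)}}.$$
The largest factor by which it decreases an access time has the same exponent. We also find the exponent at every edge density. When nodes of degree two are allowed, the worst slowdown is $\Theta(n^2)$. On regular graphs it is less than Euler's number, and this constant is optimal. The main tool is a dimension-free stability bound for Green's functions, which also gives the sharp sensitivity of access times to bounded changes of edge weights.

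## 1 Introduction

A message-passing graph neural network (GNN) transports information along walks. Di Giovanni et al. (2023) related over-squashing between two nodes to their access time, the expected number of steps that a random walk needs to travel from one to the other. This suggests building GNNs around walks with shorter access times.

Park et al. (2024) followed this route with their non-backtracking GNN. Its underlying walk is the begrudgingly backtracking random walk (BBRW) of Rappaport et al. (2017), which reverses a step only at a leaf. They proved that on a tree the BBRW is at least as fast as the simple random walk (SRW) for every pair of nodes, and noted that such an advantage is generally expected.

However, the graphs on which GNNs operate have cycles. It is therefore natural to ask: *how much can a pair of nodes lose when backtracking is forbidden?*

**Contribution.** We answer this question with matching upper and lower bounds. We first write non-backtracking access times as potentials in an electrical network whose resistances are smaller than the ordinary ones. Smaller resistances help on average, but they can also steer the walk into a large region that the SRW rarely enters. We control this effect by an entropy inequality for two electrical flows, and we construct graphs that attain the resulting bound.

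Our results are as follows:

- For every minimum degree $\delta\ge3$ and every edge density, we find the exact exponent of the worst slowdown. It equals the exponent of the best speedup (Theorem 1).
- We show that the worst slowdown over all graphs is $\Theta(n^2)$ (Theorem 2). Over $d$-regular graphs it is exactly $(d-1)^d/\big(d(d-2)^{d-1}\big)$ (Theorem 3).
- We prove a stability bound for Green's functions of arbitrary finite networks (Theorem 4). It determines how much a bounded change of edge weights can increase an access time (Corollary 1).

## 2 Related works

**Non-backtracking access times.** The closest result is Proposition 1 of Park et al. (2024), on trees. Fasino et al. (2023) gave linear systems for these access times, showed that mean return times agree with those of the SRW, and observed shorter average access times on real networks. Breen et al. (2025) studied the stationary average, a non-backtracking Kemeny constant. Li et al. (2026) showed that its maximum is $\Theta(n^3)$ and bounded it by $18mn+1$ on graphs with $m$ edges. We know of no earlier sharp comparison for individual pairs on graphs with cycles.

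**Comparison with reversible walks.** Alon et al. (2007) compared mixing rates on regular expanders, and Hermon (2019) compared recurrence through a reversible time change. Neal (2004) showed that avoiding backtracking never increases asymptotic variance, and Proposition 2(b) is an analogue for access times. Proposition 1 eliminates directed-edge variables in the manner of the weighted Ihara–Bass formulas (Watanabe & Fukumizu, 2009; Kempton, 2016).

**Sensitivity to edge weights.** Benjamini (1991) used bounded changes of conductances to move harmonic measure. Ding & Peres (2013) combined this idea with traps to change hitting and mixing times by nearly logarithmic factors, and Hermon & Peres (2018) reached the optimal logarithmic factor for mixing. Our examples borrow the principle of steering a walk into a trap, but the optimal exponent for access times needs a different geometry. Sums of absolute products of electrical flows appear in the localization bounds of Schild et al. (2018) and Gurel-Gurevich et al. (2026). Our use of entropy is in the spirit of the latter.

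## 3 Non-backtracking Walks as Electrical Networks

### 3.1 Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected simple graph with $m$ edges and degrees $d_v$. The BBRW takes a uniform first step. Afterwards it moves to a uniform neighbor other than the previous node, except at a leaf, where it turns back. For $i\neq j$, let $\mathtt t(i,j)$ and $\tilde{\mathtt t}(i,j)$ be the expected times for the SRW and the BBRW to reach $j$ from $i$.

Fix the target $j$. Given edge resistances, the *Green's function* $g(i,x)$ is the potential at $x$ when a unit current enters at $i$ and leaves at $j$, with $j$ held at potential zero. For unit resistances, which we call the *ordinary network*, it is classical that
$$\mathtt t(i,j)=\sum_x d_x\,g(i,x).\tag{1}$$

### 3.2 Network Description

Put $a_v=1/d_v$ if $v\neq j$ and $d_v\ge2$, and $a_v=0$ otherwise. The *non-backtracking network* has resistances
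$$\tilde r_{uv}=1-a_u-a_v\in[0,1].$$
Edges of resistance zero are contracted. Let $\tilde g$ be its Green's function.

**Proposition 1.** *For all $i\ne j$,*
$$\tilde{\mathtt t}(i,j)=a_i+\sum_x d_x\,\tilde g(i,x).\tag{2}$$

The sums in (1) and (2) are the potential at $i$ when current $d_x$ enters at every $x\neq j$. On a tree, the currents do not depend on the resistances and all point toward $j$. Lowering the first resistance on the path from $i$ already compensates for $a_i$, which recovers the inequality of Park et al. Two weaker comparisons hold on every graph.

**Proposition 2.** *(a) $\tilde{\mathtt t}(i,j)\le \mathtt t(i,j)+\mathtt t(j,i)\le 2m\,\mathtt t(i,j)$.*

*(b) $\sum_{i\ne j}d_i\,\tilde{\mathtt t}(i,j)\le\sum_{i\ne j}d_i\,\mathtt t(i,j)$.*

By (b), a stationary start is never slowed down. In particular, the non-backtracking Kemeny constant is at most the ordinary one. Both propositions are proved in Appendix A.

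## 4 Theoretical Analysis

We first give the worst case for a single pair of nodes, and then the stability bound behind it.

### 4.1 Worst-case Access Times

For $\delta\ge3$ and $1\le\mu\le2$, define
$$\gamma(\delta,\mu)=\mu+\frac12-\frac{(\mu+\frac12)(\delta-1)-\sqrt{\mu(\mu+1)}}{\sqrt{\delta(\delta-2)}}.$$

**Theorem 1 (Sharp exponent).** *Fix $\delta\ge3$ and $\mu\in[1,2]$, and let $\gamma=\gamma(\delta,\mu)$. Consider graphs with at most $n$ nodes, at most $n^\mu$ edges, and minimum degree at least $\delta$. Every pair $i\neq j$ in such a graph satisfies*
$$\frac1{4(6n)^{\gamma}}\le\frac{\tilde{\mathtt t}(i,j)}{\mathtt t(i,j)}\le 4(6n)^{\gamma}.$$
*As $n\to\infty$, there are such graphs and pairs with $\mathtt t(i,j)=n^{o(1)}$ and $\tilde{\mathtt t}(i,j)=n^{\gamma+o(1)}$. There are also examples with the two walks interchanged.*

| | $\delta=3$ | $\delta=4$ | $\delta=5$ | $\delta=10$ |
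|---|---|---|---|---|
| Sparse ($\mu=1$) | 0.584 | 0.409 | 0.316 | 0.149 |
| Unrestricted ($\mu=2$) | 1.027 | 0.714 | 0.550 | 0.258 |

*Table 1: The exponent $\gamma(\delta,\mu)$.*

The BBRW crosses a path of degree-two nodes without turning, so such paths might be expected to favor it. In fact they produce the largest slowdown.

**Theorem 2 (All graphs).** *There are graphs with at most $n$ nodes and minimum degree two in which some pair has $\mathtt t(i,j)=O(1)$ and $\tilde{\mathtt t}(i,j)=\Omega(n^2)$. By Proposition 2(a), the worst slowdown over all graphs is therefore $\Theta(n^2)$.*

Unbounded slowdown requires unequal degrees.

**Theorem 3 (Regular graphs).** *For each $d\ge3$, the supremum of $\tilde{\mathtt t}(i,j)/\mathtt t(i,j)$ over all $d$-regular graphs and pairs is*
$$C_d=\frac{(d-1)^d}{d\,(d-2)^{d-1}}.$$
*Moreover $C_d<\mathrm e$, and $C_d\to\mathrm e$ as $d\to\infty$.*

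### 4.2 Stability of Green's Functions

With minimum degree at least $\delta\ge3$, the resistances of the two networks differ by a factor of at most $\delta/(\delta-2)$. Rayleigh's principle then controls the diagonal of the Green's function, but not its small off-diagonal entries. For these we use the following inequality, in which $\nabla_ef$ is the difference of $f$ along the edge $e$.

**Lemma 1 (Overlap of two flows).** *In a finite connected network with conductances $c_e>0$, let $f=g(i,\cdot)$ and $h=g(x,\cdot)$. If $g(i,x)>0$, then*
$$\sum_e c_e\,|\nabla_ef|\,|\nabla_eh|\le g(i,x)\sqrt{\Big(1+\log\frac{g(i,i)}{g(i,x)}\Big)\Big(1+\log\frac{g(x,x)}{g(i,x)}\Big)}.$$

Without absolute values, the left side equals $g(i,x)$. The lemma bounds the cancellation in that sum independently of the size of the network. Integrating it along a path of networks gives the next result.

**Theorem 4 (Stability).** *Let $g$ and $g'$ be the Green's functions of positive resistances $r$ and $r'$ with $r/K\le r'\le r$, and put $\tau=\frac14\log K$. Suppose that $\theta>0$ and $0<A\le B$ satisfy*
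$$g(i,x)\le\theta,\qquad g(i,i)\le\theta\,\mathrm e^{A-1},\qquad g(x,x)\le\theta\,\mathrm e^{B-1}.$$
*Then*
$$g'(i,x)\le\theta\exp\Big(A-\big(\sqrt A\cosh\tau-\sqrt B\sinh\tau\big)_+^2\Big).$$

The relevant values of $A$ and $B$ are about $\mu\log n$ and $(\mu+1)\log n$. With $\omega=\operatorname{arsinh}\sqrt\mu$, they give the exponent
$$\gamma_K(\mu)=\mu-\big(\sqrt\mu\cosh\tau-\sqrt{\mu+1}\sinh\tau\big)_+^2=\sinh^2\omega-\sinh^2\big((\omega-\tau)_+\big).\tag{3}$$
For $K=\delta/(\delta-2)$ we have $\tau<\omega$, $\sinh2\tau=1/\sqrt{\delta(\delta-2)}$ and $\cosh2\tau=(\delta-1)/\sqrt{\delta(\delta-2)}$. Hence
$$\gamma_K(\mu)=\tfrac12\big(\cosh2\omega-\cosh(2\omega-2\tau)\big)=\gamma(\delta,\mu).$$

**Corollary 1 (Edge weights).** *Fix $K>1$ and $\mu\in[1,2]$. Among graphs with at most $n$ nodes and at most $n^\mu$ edges, the largest factor by which edge weights in $[1,K]$ can increase an access time of the SRW is $n^{\gamma_K(\mu)+o(1)}$.*

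Appendix B proves the upper bounds of this section, and Appendix C proves the lower bounds.

## 5 Extremal Graphs

All our examples use one building block. For $k\ge3$, a *$k$-bead* is a clique on $k+1$ nodes with one edge removed. The ends of the removed edge are its *ports*. A *$k$-chain* from $u$ to $v$ consists of $s\ge1$ beads in a row, with single edges joining $u$ to the first port, each bead to the next, and the last port to $v$. Every node in a bead then has degree $k$. The chain is *closed* if $u=v$.

A bead has resistance $2/(k-1)$ between its ports. The ordinary and non-backtracking resistances of a chain are therefore
$$R=1+s\,\frac{k+1}{k-1},\qquad \tilde R=\Big(1-\frac2k\Big)R+O(1),\tag{4}$$
where the absolute error comes from the two end edges. By choosing $k$, we choose how much non-backtracking lowers a resistance.

**Minimum degree at least three.** We take a diagonal strip of $\mathbb Z^2$ of length $\Theta(\log n)$ and merge everything outside it into $j$. Horizontal edges become chains of large degree, and vertical edges become $\delta$-chains. Their lengths grow geometrically along the strip. The walk starts at one end, and a trap with $n^{\mu-o(1)}$ edges hangs from the other. Non-backtracking reduces the anisotropy of the strip, so the walk is more likely to reach the trap.

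**Minimum degree two.** We take a long path leading to a clique, with increasingly long chains branching off to $j$. The SRW almost always leaves through one of these chains. The BBRW reaches the clique with probability bounded away from zero.

**Regular graphs.** We join the $d$ neighbors of $j$ in a row by long chains, start at the first, and hang a trap from the last.

## 6 Conclusion

Non-backtracking never slows a stationary start, and it loses at most a factor $\mathrm e$ on regular graphs. On irregular graphs of minimum degree at least three, it can hurt a pair of nodes by the same power of $n$ by which it can help one. The access-time argument for non-backtracking GNNs thus holds on average over sources, but not pair by pair. These results concern the walks, and we make no claim about trained networks. The optimal exponent under a fixed bound on the maximum degree remains open.

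## A Proofs for Section 3

### A.1 Preliminaries

We use the following standard facts about networks (Lyons & Peres, 2016, Chapter 2). Write $c_v$ for the total conductance at $v$.

- The function $g$ is symmetric, and $0\le g(i,x)\le g(i,i)$.
- The entry $g(i,i)$ is the effective resistance between $i$ and $j$. It is nondecreasing in each resistance (Rayleigh). It lies between $1/c_i$ and the resistance of any path from $i$ to $j$.
- The weighted walk has access time $\sum_xc_xg(i,x)$. In the ordinary network, $\mathtt t(i,j)+\mathtt t(j,i)=2m\,g(i,i)$.
- Among flows with given sources, the electrical current has the least energy (Thomson).

We also use the forest formula (Chaiken, 1982):
$$g(i,x)=\frac{\sum_F\prod_{e\in F}c_e}{\sum_T\prod_{e\in T}c_e}.\tag{5}$$
Here $T$ ranges over spanning trees. The forest $F$ ranges over spanning forests with two components, one containing $j$ and the other containing both $i$ and $x$.

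### A.2 Proof of Proposition 1

The BBRW is a Markov chain on directed edges with a doubly stochastic transition matrix, so its states split into closed irreducible classes. A class containing $u\to v$ contains an edge ending at $u$, and every $v\to w$ with $w\ne u$. The set of heads of a class is thus closed under adjacency, so it contains $j$. Hence $j$ is reached in finite expected time from every state.

Let $H(u\to v)$ be one plus the expected number of further steps needed to reach $j$ after traversing $u\to v$. In particular $H(u\to j)=1$. For $v\ne j$,
$$d_v\,\tilde{\mathtt t}(v,j)=\sum_{w\sim v}H(v\to w)=\sum_{u\sim v}\big(H(u\to v)-1\big),\tag{6}$$
where the second equality is double stochasticity at $v$. If also $d_v\ge2$, conditioning on one step gives
$$(d_v-1)\big(H(u\to v)-1\big)=d_v\,\tilde{\mathtt t}(v,j)-H(v\to u).$$
With $U(v)=\tilde{\mathtt t}(v,j)-a_v$ and $U(j)=0$, this reads
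$$U(v)=(1-a_v)H(u\to v)+a_vH(v\to u)-1.\tag{7}$$
Equation (7) also holds when $v$ is a leaf or $v=j$, since then $a_v=0$ and $H(u\to v)=1+U(v)$.

Define the antisymmetric function $I(u,v)=H(v\to u)-H(u\to v)$. Applying (7) at both ends of an edge gives
$$U(u)-U(v)=\tilde r_{uv}\,I(u,v).$$
By (6), $\sum_{u\sim v}I(v,u)=d_v$ for $v\ne j$. These are Ohm's and Kirchhoff's laws with source $d_v$ at each $v\neq j$, and they persist when edges of zero resistance are contracted. By uniqueness of potentials, $U(i)=\sum_xd_x\tilde g(i,x)$. ∎

### A.3 Proof of Proposition 2

(a) We have $a_i\le1/d_i\le g(i,i)$, $\tilde g(i,x)\le\tilde g(i,i)\le g(i,i)$ and $\tilde g(i,j)=0$. So (2) gives
$$\tilde{\mathtt t}(i,j)\le(1+2m-d_j)\,g(i,i)\le2m\,g(i,i)=\mathtt t(i,j)+\mathtt t(j,i).$$
The second inequality of (a) follows because $g(i,i)\le\mathtt t(i,j)$ by (1).

(b) Let $I$ be the ordinary current with source $d_v$ at each $v\ne j$. Its energy is $\sum_eI_e^2=\sum_{i\neq j}d_i\mathtt t(i,j)$. Thomson's principle and the Cauchy–Schwarz inequality give
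$$\sum_{i,x}d_id_x\tilde g(i,x)\le\sum_e\tilde r_eI_e^2=\sum_eI_e^2-\sum_va_v\sum_{u\sim v}I(v,u)^2\le\sum_eI_e^2-\sum_va_vd_v.$$
Add $\sum_va_vd_v$ to both sides and use (2). ∎

## B Proofs of the Upper Bounds in Section 4

### B.1 Proof of Lemma 1

Since $g(i,x)>0$, the nodes $i$ and $x$ lie in one component $W$ of $\mathcal G-j$. Both $f$ and $h$ are positive on $W$ and zero elsewhere, so we keep only the edges meeting $W$. View each edge as an interval of length $1/c_e$, and extend $f$ and $h$ linearly.

Let $\Phi(u)=u\log u$. On each edge $(\Phi\circ f)''=f'^2/f$ and $h''=0$, so
$$\int_e\frac{h\,f'^2}{f}=\Big[h\,\Phi'(f)f'-\Phi(f)\,h'\Big]_{\partial e}.$$
At an endpoint $j$ the bracket tends to zero, since $f$ and $h$ vanish linearly there. An endpoint $v\in W$ contributes
$$-h(v)\Phi'(f(v))\,\partial_ef+\Phi(f(v))\,\partial_eh,$$
where $\partial_e$ is the derivative from $v$ into $e$. Kirchhoff's law gives $\sum_{e\ni v}\partial_ef=-\mathbf 1_{v=i}$ and $\sum_{e\ni v}\partial_eh=-\mathbf 1_{v=x}$. Summing over edges and using $h(i)=f(x)=g(i,x)$, we obtain
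$$\int\frac{h\,f'^2}{f}=h(i)\big(1+\log f(i)\big)-f(x)\log f(x)=g(i,x)\Big(1+\log\frac{g(i,i)}{g(i,x)}\Big).$$
The same identity holds with $(f,i)$ and $(h,x)$ interchanged. The lemma now follows from
$$\sum_ec_e|\nabla_ef||\nabla_eh|=\int|f'||h'|\le\Big(\int\frac{h\,f'^2}f\Big)^{1/2}\Big(\int\frac{f\,h'^2}h\Big)^{1/2}.\qquad∎$$

### B.2 Proof of Theorem 4

If $g(i,x)=0$, then $g'(i,x)=0$ by (5). Otherwise write $r'_e=r_e\mathrm e^{-4\tau\eta_e}$ with $\eta_e\in[0,1]$. For $0\le s\le4\tau$, let $g_s$ be the Green's function for the conductances $c_e(s)=\mathrm e^{s\eta_e}/r_e$. Put $f=g_s(i,\cdot)$ and $h=g_s(x,\cdot)$.

Differentiating the inverse of the grounded Laplacian gives
$$\frac{d}{ds}g_s(i,x)=-\sum_e\eta_e\,c_e(s)\,\nabla_ef\,\nabla_eh\le\frac12\sum_ec_e(s)\,|\nabla_ef||\nabla_eh|.$$
The inequality holds because $\sum_ec_e(s)\nabla_ef\,\nabla_eh=g_s(i,x)\ge0$, so the negative terms account for at most half of the absolute sum.

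Let $z(s)=\log(g_s(i,x)/\theta)$, so that $z(0)\le0$. By Rayleigh's principle,
$$1\le1+\log\frac{g_s(i,i)}{g_s(i,x)}\le A-z,\qquad 1\le1+\log\frac{g_s(x,x)}{g_s(i,x)}\le B-z.$$
Lemma 1 therefore gives
$$z'\le\tfrac12\sqrt{(A-z)(B-z)}.$$
For $S=\sqrt{A-z}+\sqrt{B-z}$, this means
$$S'=-\frac{z'S}{2\sqrt{(A-z)(B-z)}}\ge-\frac S4.$$
Hence $S(4\tau)\ge(\sqrt A+\sqrt B)\,\mathrm e^{-\tau}$.

Finally, $2\sqrt{A-z}=S-(B-A)/S$, and the right side increases with $S$. Thus
$$\sqrt{A-z(4\tau)}\ge\frac{(\sqrt A+\sqrt B)\mathrm e^{-\tau}-(\sqrt B-\sqrt A)\mathrm e^{\tau}}2=\sqrt A\cosh\tau-\sqrt B\sinh\tau.$$
Taking positive parts and squaring proves the theorem. ∎

### B.3 Upper Bounds in Theorem 1 and Corollary 1

Let $r,r'$ be as in Theorem 4 with $r\le3$, on a graph with at most $n$ nodes and $m\le n^\mu$ edges. We claim that for every $T\ge\max\{1,g(i,i)\}$,
$$\sum_xd_x\,g'(i,x)\le(6n)^{\gamma_K(\mu)}\Big(T+\sum_xd_x\,g(i,x)\Big).\tag{8}$$
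For each $x\neq j$, take $\theta=g(i,x)+T/(2m)$. Then $g(i,i)/\theta\le2m$. Since $g(x,x)\le3n$, we also have $g(x,x)/\theta\le6mn$. As $6>2\mathrm e$, Theorem 4 applies with $A=\mu\log(6n)$ and $B=(\mu+1)\log(6n)$. It gives $g'(i,x)\le(6n)^{\gamma_K(\mu)}\theta$, and summing with weights $d_x$ proves (8).

For Theorem 1, let $K=\delta/(\delta-2)\le3$, so that $1/K\le\tilde r\le1$.

- Take $r=1$, $r'=\tilde r$ and $T=\mathtt t(i,j)$. Then $\tilde{\mathtt t}(i,j)\le\frac13+2(6n)^\gamma\,\mathtt t(i,j)\le4(6n)^\gamma\,\mathtt t(i,j)$.
- Take $r=K\tilde r$, whose Green's function is $K\tilde g$, and $r'=1$. The choice $T=\tilde{\mathtt t}(i,j)$ is allowed because $T\ge d_i\tilde g(i,i)\ge K\tilde g(i,i)$. Then $\mathtt t(i,j)\le(1+K)(6n)^\gamma\,\tilde{\mathtt t}(i,j)\le4(6n)^\gamma\,\tilde{\mathtt t}(i,j)$.

For Corollary 1, take $r=1$, $r'_e=1/c_e$ and $T=\mathtt t(i,j)$. Since $c_x\le Kd_x$, the weighted access time is at most $2K(6n)^{\gamma_K(\mu)}\mathtt t(i,j)$. ∎

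### B.4 Upper Bound in Theorem 3

The non-backtracking conductances are $d/(d-1)$ on edges at $j$ and $d/(d-2)$ elsewhere. In (5), each forest has one edge fewer than each tree, and each tree has at most $d$ edges at $j$. Hence
$$\tilde g(i,x)\le\frac{d-2}d\Big(\frac{d-1}{d-2}\Big)^dg(i,x)=C_d\,g(i,x).$$
For $x=i$ we use the better bound $\tilde g(i,i)\le g(i,i)$. Then (2) gives
$$\tilde{\mathtt t}(i,j)\le C_d\,\mathtt t(i,j)+\frac1d-(C_d-1)\,d\,g(i,i)\le C_d\,\mathtt t(i,j).$$
The last step uses $d\,g(i,i)\ge1$ and $C_d=\frac{d-1}d\big(1+\frac1{d-2}\big)^{d-1}\ge\frac43$.

We have $C_3=8/3<\mathrm e$. For $k=d-1\ge3$,
$$\log C_d=1+\sum_{l\ge1}\frac{1}{(l+1)k^l}-\log\Big(1+\frac1k\Big)<1+\frac1{2(k-1)}-\frac1{k+1}\le1.$$
The same expansion shows that $C_d\to\mathrm e$. ∎

## C Proofs of the Lower Bounds in Section 4

We prove the lower bound in Theorem 1 in three steps:

1. We find explicit harmonic functions on a weighted strip (C.1).
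2. We use them to estimate its Green's function (C.2).
3. We realize two such strips as the two networks of one graph (C.3).

Throughout, a subgraph attached at a single node carries no current and has the potential of that node. Potentials inside a chain lie between those at its ends.

### C.1 The Strip Network

Fix an integer $w\ge2$ and a real $\beta>0$, and let $L$ be a large integer. For $y\in\mathbb Z^2$, write $\ell(y)=y_1+y_2$ for its *level*, and $\Delta(y)=y_1-y_2$. Put
$$\Omega=\{y:\ |\Delta(y)|<w,\ \ 0\le\ell(y)\le2L+w\},\qquad i=(0,0),\qquad x=(L,L),\qquad N=\mathrm e^{4\beta L}.$$

For $\sigma\ge0$, set $c_1=1$ and $c_2=\mathrm e^{-4\sigma}$. Give each lattice edge $\{y,y'\}$ the conductance
$$c_k\,L^{-1}\,\mathrm e^{-\beta(\ell(y)+\ell(y'))},$$
with $k=1$ for horizontal edges and $k=2$ for vertical edges. Merge $\mathbb Z^2\setminus\Omega$ into $j$, keeping parallel edges and deleting loops. Call this network $\mathcal N_\sigma$ and its Green's function $g_\sigma$.

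Let $\nu=\pi/(2w)$. There is a unique $\xi>0$ with
$$\cos\nu\,\Big(\sqrt{c_1^2+\xi^2}+\sqrt{c_2^2+\xi^2}\Big)=(c_1+c_2)\cosh\beta.\tag{9}$$
Define $p=(p_1,p_2)$ by $c_1\sinh p_1=c_2\sinh p_2=\xi$. We claim that both functions
$$\psi_\pm(y)=\mathrm e^{\beta\ell(y)\pm p\cdot y}\cos(\nu\Delta(y))$$
are harmonic on the weighted lattice.

Indeed, a function $\mathrm e^{\beta\ell}\chi$ is harmonic at $y$ exactly when
$$\sum_{y'\sim y}c_k\,\chi(y')=2(c_1+c_2)\cosh\beta\;\chi(y),$$
where $k$ is the direction of the edge $\{y,y'\}$. For $\chi=\mathrm e^{\pm p\cdot y}\cos(\nu\Delta)$, the terms in $\sin(\nu\Delta)$ on the left cancel because $c_1\sinh p_1=c_2\sinh p_2$. What remains is $2\cos\nu\,(c_1\cosh p_1+c_2\cosh p_2)\chi(y)$, and (9) proves the claim.

Define
$$\kappa(\sigma)=\frac{p_1+p_2}{4\beta}-\frac12.$$
Let first $w\to\infty$ and then $\beta\to0$. Expanding (9) to second order gives $\xi/\beta\to\sqrt{c_1c_2}$. Hence $(p_1+p_2)/\beta\to2\cosh2\sigma$, and
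$$\lim_{\beta\to0}\lim_{w\to\infty}\kappa(\sigma)=\sinh^2\sigma.\tag{10}$$

### C.2 The Green's Function of the Strip

**Lemma 2.** *With constants depending only on $\sigma$, $w$ and $\beta$,*
$$g_\sigma(i,y)=O\big(L\,\mathrm e^{-2\beta\kappa(\sigma)\ell(y)}\big)\ \text{ for all }y\in\Omega,\qquad g_\sigma(i,x)\ge c\,L\,N^{-\kappa(\sigma)}\ \text{ with }c>0.$$

*Proof.* The edges meeting levels $0$ and $1$ have conductances of order $1/L$, and $i$ is adjacent to $j$. So $g_\sigma(i,i)=\Theta(L)$.

The function $\psi_-$ equals $1$ at $i$, and it is nonnegative on $\Omega$ and its lattice neighbors. The maximum principle on $\Omega\setminus\{i\}$ gives $g_\sigma(i,y)\le g_\sigma(i,i)\psi_-(y)$. This is the upper bound, because
$$p\cdot y=\tfrac12(p_1+p_2)\,\ell(y)+\tfrac12(p_1-p_2)\,\Delta(y)\tag{11}$$
and $|\Delta|<w$.

For the lower bound, note that $g_\sigma(i,\cdot)$ is nonnegative and superharmonic on $\Omega$. Its values at adjacent sites of $\Omega$ therefore have bounded ratio. Every site of level $0$ is joined to $i$ by a zigzag path in $\Omega$ with fewer than $w$ steps. Hence $g_\sigma(i,y)\ge c'L$ on level $0$.

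Put $q=(p_1+p_2)/2$ and
$$\psi(y)=\mathrm e^{\beta\ell(y)}\cos(\nu\Delta(y))\,\sinh\big(q+p\cdot(x-y)\big).$$
This is a linear combination of $\psi_+$ and $\psi_-$, so it is harmonic. Its boundary values are as follows:

- It vanishes where $|\Delta|=w$.
- It is nonpositive where $\ell=2L+w+1$ and $|\Delta|\le w$, since (11) gives $p\cdot(y-x)\ge q$ there.
- It is $O(\mathrm e^{p\cdot x})$ on level $0$.

The maximum principle on the positive levels of $\Omega$ gives $g_\sigma(i,y)\ge c''L\,\mathrm e^{-p\cdot x}\psi(y)$. At $y=x$, the right side equals $c''L\,N^{-\kappa(\sigma)}\sinh q$. ∎

### C.3 Lower Bounds in Theorem 1 and Corollary 1

Let $K=\delta/(\delta-2)=\mathrm e^{4\tau}$ and $\sinh^2\omega=\mu$, and fix a small $\varepsilon>0$. By (3) and (10), we can fix $w$ and $\beta$ so that
$$\kappa(\omega)\ge\mu-\varepsilon,\qquad\kappa(\omega-\tau)\le\mu-\gamma+\varepsilon.$$
The constants below do not depend on $L$.

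**The graph.** Every edge of $\mathcal N_\omega$ has resistance $r\ge L\mathrm e^{-\beta}$. Replace it by a chain of ordinary resistance $r+O(1)$, as (4) allows. Use an $L$-chain for a horizontal edge and a $\delta$-chain for a vertical edge. At each site of $\Omega$, attach a clique on $\delta+1$ nodes sharing only that site. At $x$, also attach the trap: a closed $k$-chain with $k=\lceil N^{\mu-1}\rceil+\delta$ and $\lceil N^{2-\mu}\rceil$ beads. The trap has $O(N)$ nodes and $\Theta(N^\mu)$ edges.

For large $L$, the graph is simple and connected, with minimum degree at least $\delta$. The strip has $O(L)$ chains, and a chain at level $\ell$ has $O(L\mathrm e^{2\beta\ell})$ beads. So the graph has $O(L^3N)$ nodes and $O(L^4N^\mu)$ edges.

**Its two networks.** Reduce every chain of the strip to a single resistor. By (4), the ordinary network becomes $\mathcal N_\omega$ and the non-backtracking network becomes $\mathcal N_{\omega-\tau}$, up to a factor $1+O(1/L)$ on each edge. Each product in (5) has $O(L)$ factors. Hence, on $\Omega$, the functions $g$ and $\tilde g$ are within constant factors of $g_\omega$ and $g_{\omega-\tau}$ respectively.

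**Its access times.** A chain at level $\ell$ has degree sum $O(L^3\mathrm e^{2\beta\ell})$. By (1), Lemma 2 and $\mu\ge1$,
$$\mathtt t(i,j)=O\Big(\sum_{\ell=0}^{2L+w}L^4\mathrm e^{2\beta\ell(1-\kappa(\omega))}+L\,N^{\mu-\kappa(\omega)}\Big)=O(L^5N^\varepsilon).$$
Keeping only the trap in (2), we get
$$\tilde{\mathtt t}(i,j)\ge c\,N^{\mu-\kappa(\omega-\tau)}\ge c\,N^{\gamma-\varepsilon}.$$

Take $L=\lfloor(1-\varepsilon)\log n/(4\beta)\rfloor$, so that $N=\Theta(n^{1-\varepsilon})$. For large $n$, the graph has at most $n$ nodes and at most $n^\mu$ edges. Letting $\varepsilon\to0$ slowly enough gives $\mathtt t(i,j)=n^{o(1)}$ and $\tilde{\mathtt t}(i,j)\ge n^{\gamma-o(1)}$. By B.3, $\tilde{\mathtt t}(i,j)=n^{\gamma+o(1)}$.

**Interchanging the walks.** Replace instead each horizontal edge of resistance $r$ by a $\delta$-chain of ordinary resistance $Kr+O(1)$. Replace each vertical edge by an $L$-chain of ordinary resistance $r+O(1)$. Up to factors $1+O(1/L)$, the non-backtracking network now reduces to $\mathcal N_\omega$. The ordinary network reduces to $\mathcal N_{\omega-\tau}$ with all resistances multiplied by $K$. Since $a_i\le1/3$, the same estimates hold with $\mathtt t$ and $\tilde{\mathtt t}$ interchanged. This completes the proof of Theorem 1.

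**Edge weights.** For Corollary 1, let $\tau=\min\{\frac14\log K,\omega\}$ and $\gamma=\gamma_K(\mu)$, and choose $w,\beta$ as above. Use the first graph with $\delta=3$. Put weight $\mathrm e^{4\tau}\le K$ on every edge of the vertical chains and weight $1$ elsewhere. The weighted network reduces to $\mathcal N_{\omega-\tau}$ up to factors $1+O(1/L)$, so the same estimates apply. ∎

### C.4 Proof of Theorem 2

Take nodes $i=u_0,u_1,\dots,u_L$ and $j$. Join $u_k$ to $u_{k+1}$ by a path of length $20\cdot2^k$. Join $u_k$ to $j$ by a $3$-chain with $2^k$ beads, called *rung $k$*. Attach a clique on $2^L$ nodes sharing only $u_L$. For $L\ge2$, the graph has minimum degree two and $\Theta(2^L)$ nodes. Choose $L$ so that it has at most $n$ nodes and $2^L=\Theta(n)$.

In either network, send a unit current from $i$ to $j$. The current from $u_k$ to $u_{k+1}$ is the sum of the nonnegative currents in the later rungs. So the potentials $V_k=g(i,u_k)$ and $\tilde V_k=\tilde g(i,u_k)$ are nonincreasing in $k$.

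**Simple walk.** Rung $k$ has resistance $2^{k+1}+1$, so $V_0\le3$. Rung $k+1$ has resistance at most $5\cdot2^k$ and carries current at most $V_k/(20\cdot2^k)$. Hence $V_{k+1}\le V_k/4$, and (1) gives
$$\mathtt t(i,j)=O\Big(\sum_k2^k4^{-k}+4^L4^{-L}\Big)=O(1).$$

**Non-backtracking walk.** On each path, only the two end edges can have nonzero resistance, so the path has resistance at most $1$. Every edge of a rung has resistance at least $1/6$, so rung $k$ has conductance at most $3\cdot2^{-k}$. Therefore
$$1\le\sum_{l\ge0}3\cdot2^{-l}\,\tilde V_l\le6\tilde V_0,\qquad\tilde V_k-\tilde V_{k+1}\le\sum_{l>k}3\cdot2^{-l}\,\tilde V_l\le3\cdot2^{-k}\,\tilde V_{k+1}.$$
It follows that
$$\tilde V_L\ge\frac16\prod_{k\ge0}(1+3\cdot2^{-k})^{-1}\ge\frac{\mathrm e^{-6}}6.$$
The clique alone then contributes $\Omega(4^L)=\Omega(n^2)$ to (2). ∎

### C.5 Lower Bound in Theorem 3

Let $u_1=i,u_2,\dots,u_d$ be the neighbors of $j$. Join $u_k$ to $u_{k+1}$ by a $d$-chain with $s$ beads. When $d$ and $k$ are both even, use two such chains in parallel. We complete the degrees by attaching subgraphs at single nodes.

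- If $d$ is even, then $u_1$ and $u_d$ each lack $d-2$ edges, and the other $u_k$ lack $d-4$. Add closed $d$-chains, each of which supplies two edges.
- If $d$ is odd, form a *cap* from a clique on $d+2$ nodes by deleting a two-edge path and a perfect matching of the other $d-1$ nodes. One node of the cap has degree $d-1$, and the rest have degree $d$. Join each of $u_1$ and $u_d$ by a $d$-chain to that node of its own cap. Every $u_k$ now lacks $d-3$ edges, which closed $d$-chains supply.

The resulting graph is simple and $d$-regular, and at least one chain hangs from $u_d$. Let the length of that chain tend to infinity. By (1) and (2),
$$\frac{\tilde{\mathtt t}(i,j)}{\mathtt t(i,j)}\longrightarrow\frac{\tilde g(u_1,u_d)}{g(u_1,u_d)}.$$

Both networks reduce to the path $u_1,\dots,u_d$ together with the star at $j$. The ordinary resistances are some $R_1,\dots,R_{d-1}$ on the path and $1$ on the star. The non-backtracking resistances are $\frac{d-2}dR_k$ and $\frac{d-1}d$.

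The only forest in the numerator of (5) is the path. As $s\to\infty$, every $R_k\to\infty$, so the denominator tends to the weight of the star. Therefore
$$\frac{\tilde g(u_1,u_d)}{g(u_1,u_d)}\longrightarrow\Big(\frac d{d-2}\Big)^{d-1}\Big(\frac{d-1}d\Big)^d=C_d.\qquad∎$$
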